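# The Steady State of the Online Linearized Bregman Iteration at Every Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—The online linearized Bregman iteration (OLBI) is a sparse least-mean-square (LMS) algorithm. Hu and Chklovskii predicted, using a large-threshold approximation, that its steady state mean square deviation (MSD) equals that of an LMS filter that knows the support. We determine the steady state rigorously for every threshold and every target filter, with independent Gaussian input vectors of arbitrary positive definite covariance. The whole law of the weights is close to an explicit product law, specified by one scalar equation. For Gaussian noise, the resulting MSD formula has relative error $O(n^{-1/2})$ in the filter length $n$, uniformly in the threshold, the target and the noise power. For white inputs we find the exact stability range, which is that of standard LMS, and a necessary and sufficient condition on the threshold for known-support performance. The earlier formula is recovered as a limit.**

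## I. Introduction

In system identification, an adaptive filter learns a weight vector $w_*\in\mathbb R^n$ from inputs $x_k$ and noisy outputs $f_k=w_*^Tx_k+\varepsilon_k$. The usual method is LMS [1]. When $w_*$ has only $s\ll n$ non-zero taps, accuracy can be improved by attracting the weights to zero [2], at the price of a bias. Hu and Chklovskii [3] instead adapted the linearized Bregman iteration [4]. Their algorithm, OLBI, is

$$m_{k+1}=m_k+\delta e_kx_k,\qquad e_k=f_k-w_k^Tx_k,\qquad w_k=\operatorname{shrink}(m_k,\gamma).\tag{1}$$

Here $\delta>0$ is the learning rate, $\gamma\ge0$ is the threshold, and $\operatorname{shrink}(a,\gamma)=\operatorname{sgn}(a)\max(|a|-\gamma,0)$ acts component-wise. The choice $\gamma=0$ gives LMS.

For white Gaussian inputs of power $\lambda$ and noise of power $\sigma^2$, the steady state MSD of LMS is $F(n)$ [5], where

$$F(t)=\frac{\delta\sigma^2t}{2-\delta\lambda(t+2)}.\tag{2}$$

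The main result of [3], its Theorem 2, asserts that OLBI has steady state MSD $F(s)$ whenever $\delta\lambda(s+2)<2$. Its derivation assumes a threshold so large that the zero taps can be ignored. It gives no error estimate and does not say how large the threshold must be.

Here we remove that assumption. For white inputs, we show that $s$ must be replaced by an effective number of taps $\nu$. When the non-zero taps are large compared with $\sigma\sqrt\delta$,

$$\nu\approx s+\frac{n-s}{1+\gamma\sqrt{2/(\pi\theta)}},\qquad \theta=\frac{\delta\sigma^2}{2-\delta\lambda\nu}.\tag{3}$$

The contribution of the zero taps thus decays only like $1/\gamma$. Our main result, Theorem 2, covers taps of every size and colored inputs. It bounds the error for the entire distribution of the weights at finite $n$ and $\delta$. We also show that the stability range asserted in [3] is too large for every finite $\gamma$ when $s<n$, and we prove that $F(s)$ nevertheless holds throughout that range over a long finite time window.

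Sections II and III rewrite OLBI as a Langevin scheme and derive the approximating law. Section IV compares the result with earlier analyses. Section V contains the theorems and their proofs, Section VI evaluates the formula, and Section VII concludes.

## II. Dual Form of OLBI

Throughout, the $x_k$ are i.i.d. $N(0,C)$ with $C\succ0$, and $\lambda$ is the largest eigenvalue of $C$. The $\varepsilon_k$ are i.i.d., independent of the inputs, with mean zero and variance $\sigma^2>0$. The MSD calculation in [3] also uses independence and Gaussian fourth moments. Put

$$\mu=\delta\lambda,\qquad \rho=\tfrac12\mu(n+2).\tag{4}$$

Let $S$ be the support of $w_*$, and let $w_{\min}=\min_{i\in S}|w_{*,i}|$. We write $|\cdot|$ for the Euclidean norm and $\|a\|^2=a^TC^{-1}a$. The Wasserstein distance $\mathcal W$ between two laws is the infimum of $(E|X-X'|^2)^{1/2}$ over their couplings.

With the regularizer $\Psi(w)=\gamma|w|_1+\frac12|w|^2$, define

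$$V(m)=\tfrac12|\operatorname{shrink}(m,\gamma)|^2-m^Tw_*+\Psi(w_*).\tag{5}$$

This is a sum of non-negative convex functions $V_i(m_i)$, and it vanishes at $m_*=w_*+\gamma\operatorname{sgn}(w_*)$. Its gradient is the misalignment,

$$\xi(m)=\nabla V(m)=\operatorname{shrink}(m,\gamma)-w_*.$$

We write $\xi_k=\xi(m_k)$ and $D_k=E|\xi_k|^2$. The conditional error power is $J(m)=\sigma^2+\xi(m)^TC\xi(m)$.

Since $\xi$ is 1-Lipschitz, the Bregman divergence $B(a,b)=V(a)-V(b)-\xi(b)^T(a-b)$ satisfies [6, Theorem 2.1.5]

$$\tfrac12|\xi(a)-\xi(b)|^2\le B(a,b)\le\tfrac12|a-b|^2.\tag{6}$$

Also, $B(a,b)+B(b,a)=(a-b)^T(\xi(a)-\xi(b))$, so this inner product is at least $|\xi(a)-\xi(b)|^2$. These facts hold for each coordinate separately.

A prime denotes the result of one step of (1). Let $u=m-m_*$, and note that $u-\xi(m)$ is bounded. For $y\sim N(0,I)$ we have $E[(v^Ty)^2|y|^2]=(n+2)|v|^2$. Hence

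$$E[\|u'\|^2\mid m]=\|u\|^2-2\delta u^T\xi+\delta^2\big(n\sigma^2+(n+2)\xi^TC\xi\big).\tag{7}$$

If $m$ has an invariant law with finite second moment, then $EV(m')=EV(m)$. Since $E[m'-m\mid m]=-\delta C\xi$, it follows that

$$E\,B(m',m)=\delta\,E[\xi^TC\xi].\tag{8}$$

## III. Derivation of the Gibbs Law

### A. OLBI as a Langevin scheme

**Lemma 1.** Suppose the noise is Gaussian. Given $m$, put $v=C^{1/2}\xi$ and $A=(JI-vv^T)^{1/2}$. Then $m'$ has the same law as

$$m-hC\xi+\sqrt\delta\,C^{1/2}AW_h,\tag{9}$$

where $h/\delta$ is chi-squared with one degree of freedom and $W$ is an independent standard Brownian motion in $\mathbb R^n$.

**Proof.** Write $x=C^{1/2}y$. Then $e=\varepsilon-v^Ty$ is $N(0,J)$, and given $e$, the vector $y$ is $N(-ev/J,\ I-vv^T/J)$. Set $h=\delta e^2/J$. Given $e$, the vector $\delta ey$ is $N(-hv,\ \delta hA^2)$. ∎

The matrix $A$ has the eigenvalue $\sqrt J$ repeated $n-1$ times, and its remaining eigenvalue is $\sigma$. Apart from this one direction, (9) is a Langevin step for $V$, of random length, at temperature $\delta J/2$.

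### B. The effective number of taps

For $\theta>0$, let $P_\theta$ be the product law with density proportional to $e^{-V/\theta}$. Let $p_i(\theta)=P_\theta(|m_i|>\gamma)$.

Suppose $a=w_{*,i}\ge0$; negative taps are symmetric. Then $V_i$ equals $\frac12\xi_i^2$ above $\gamma$, equals $\frac12a^2+a(\gamma-m_i)$ on $[-\gamma,\gamma]$, and equals $\frac12\xi_i^2+2a\gamma$ below $-\gamma$. Integration gives

$$\frac{1-p_i}{p_i}=\frac{\varphi(\alpha)\,(1-e^{-\alpha\beta})}{\alpha\,[\Phi(\alpha)+e^{-\alpha\beta}\Phi(-\alpha)]},\qquad \alpha=\frac{|w_{*,i}|}{\sqrt\theta},\quad\beta=\frac{2\gamma}{\sqrt\theta},\tag{10}$$

where $\varphi$ and $\Phi$ are the standard normal density and distribution function. For a zero tap, $p_i$ equals

$$p_{\rm z}(\theta)=\Big(1+\gamma\sqrt{2/(\pi\theta)}\Big)^{-1}.\tag{11}$$

**Lemma 2.** If $\rho<1$, the equation

$$\theta=\frac\delta2\Big(\sigma^2+\theta\sum_iC_{ii}\,p_i(\theta)\Big)\tag{12}$$

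has a unique positive solution, and $\delta\sigma^2\le2\theta\le\delta\sigma^2/(1-\rho)$. For this solution define

$$\nu=\sum_ip_i(\theta),\qquad D_*=\theta\nu,\qquad J_*=2\theta/\delta.\tag{13}$$

If $Y\sim P_\theta$, then $E|\xi(Y)|^2=D_*$, $EJ(Y)=J_*\le\sigma^2+\lambda D_*$, and

$$E\big(\sqrt{J(Y)}-\sqrt{J_*}\big)^2\le\tfrac32\lambda\mu D_*.\tag{14}$$

**Proof.** Under $P_\theta$, integration by parts gives $E[\xi_ig(m_i)]=\theta E[g'(m_i)]$. Taking $g=1,\ \xi_i,\ \xi_i^3$ yields

$$E\xi_i=0,\qquad E\xi_i^2=\theta p_i\le\theta,\qquad E\xi_i^4\le3\theta E\xi_i^2.$$

Taking $g=u_i$ and using convexity yields $EV_i\le E[u_i\xi_i]=\theta$. For any fixed event $H$ depending only on $m_i$, therefore,

$$\frac{d}{d\theta}\big[\theta P_\theta(H)\big]=P_\theta(H)\Big(1-\frac{EV_i}{\theta}\Big)+\frac{E[V_i1_H]}{\theta}\ge0.$$

Applying this to $\{|m_i|>\gamma\}$ and to its complement shows that $\theta p_i(\theta)$ has derivative in $[0,1]$. The right side of (12) is thus a contraction of $[\delta\sigma^2/2,\infty)$, with constant $\delta\operatorname{tr}C/2\le\rho$. This proves existence and uniqueness. The bounds on $\theta$ follow from $0\le p_i\le1$, and the two means follow from the moments above.

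Finally, the $\xi_i$ are independent and centered, so

$$\operatorname{Var}J(Y)=\sum_iC_{ii}^2\operatorname{Var}(\xi_i^2)+2\sum_{i\ne j}C_{ij}^2E\xi_i^2E\xi_j^2\le3\theta\sum_i(C^2)_{ii}E\xi_i^2\le3\theta\lambda^2D_*.$$

The left side of (14) is at most $\operatorname{Var}J(Y)/J_*$. ∎

From now on $\theta$ solves (12), and $Q_*$ is the law of $\xi(Y)$ for $Y\sim P_\theta$. It depends on $C$ only through its diagonal.

## IV. Comparison with Other Analyses

Table I lists the closest results known to us.

**Table I.** Analyses of OLBI and related iterations

| Work | Regime | Conclusion |
|---|---|---|
| Hu and Chklovskii [3] | White input, unspecified large $\gamma$ | $F(s)$, by approximation |
| Tondji et al. [7], [8] | Finite linear system, fresh noise | Upper bounds using an error-bound constant |
| Steinhardt et al. [9] | Regularizer growing with time | Sparsity-dependent upper bounds |
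| Chao and Cheng [10] | Fixed $n$, $\delta\to0$ | Diffusion limit on bounded rescaled time intervals |
| Wang, Mattingly and Lu [11] | Zero-attracting LMS, $n\to\infty$ | Limiting PDE on bounded rescaled time intervals |
| This paper | Finite $n$ and $\delta$, every $\gamma$ | Steady state law and two-sided MSD bounds |

The feedback of the MSD into the diffusion coefficient, which underlies (12), appears in the PDE of [11]. Invariant laws of continuous-time mirror descent with additive noise are studied in [12]. Non-Gaussian small-step limits of stochastic gradient descent on a fixed flat objective are studied in [13], [14]. In our setting $\delta\lambda n$ need not be small, so the feedback has order one. The flat part of $V$ may also be arbitrarily wide, so a bound uniform in $\gamma$ cannot depend on a mixing time.

We use the Markov chain view of constant-step algorithms, as in [15]. Driving a Langevin scheme and its diffusion by the same Brownian motion is standard [16]. The idea of telescoping a squared distance in the absence of strong convexity is used in [17]. We combine these tools with the exact representation (9) and measure the error in $\nabla V(m)$ rather than in $m$. The convexity of $V$ then absorbs the feedback for every $\rho<1$.

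## V. Convergence Analysis

### A. Mean performance and stability

**Theorem 1.** Let $m_1$ be deterministic.

(a) If $\rho<1$, then (1) has an invariant law with finite second moment. Under all such laws, $\xi$ has the same distribution $Q$, and the law of $\xi_k$ converges to $Q$ in $\mathcal W$. Moreover, $E[w_k]\to w_*$ and $D_k\to D_\infty\le F(n)$.

(b) If $C=\lambda I$ and $\rho\ge1$, then $N^{-1}\sum_{k\le N}D_k\to\infty$ for every $\gamma$ and $w_*$.

**Proof.** The update is continuous in $m$, and $u-\xi$ is bounded. Suppose $N^{-1}\sum_{k\le N}D_k$ is bounded along a subsequence. Then the averaged laws of $m_k$ have a weak limit point, which is invariant and has finite second moment. This is the Krylov–Bogolyubov argument, and we use it in both parts.

(a) Since $u^T\xi\ge|\xi|^2$, summing (7) gives

$$\frac1N\sum_{k\le N}D_k\le F(n)+\frac{\|u_1\|^2}{2\delta(1-\rho)N}.$$

An invariant law with finite second moment therefore exists. Start $\tilde m_k$ from any such law and drive it by the same data. The noise cancels in $m_k-\tilde m_k$, and the calculation behind (7) gives

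$$E\|m_{k+1}-\tilde m_{k+1}\|^2\le E\|m_k-\tilde m_k\|^2-2\delta(1-\rho)E|\xi_k-\tilde\xi_k|^2.$$

Thus $\sum_kE|\xi_k-\tilde\xi_k|^2<\infty$, which proves convergence and the uniqueness of $Q$. Stationarity of $E\tilde m_k$ gives $CE\tilde\xi_k=0$, so $Q$ has mean zero.

(b) It suffices to exclude invariant laws with finite second moment. By (7),

$$E[|u'|^2\mid u]=\big(1+2\mu(\rho-1)\big)|u|^2+O(|u|+1).$$

If $\rho>1$, put $L(u)=|u|^2$. If $\rho=1$, put $L(u)=|u|^2-|u|^{3/2}$.

In the second case, $u'$ differs from $(I-\delta xx^T)u$ by a term bounded in $L^2$. The ratio $|(I-\delta xx^T)u|/|u|$ has a non-degenerate law that does not depend on $u$, with second moment one. Its $L^{3/2}$ norm is therefore some $c<1$. Hence $E[|u'|^{3/2}\mid u]\le(c|u|+O(1))^{3/2}$.

In both cases there is an $R$ such that $E[L(u')\mid u]>L(u)$ whenever $L(u)\ge R$. From every state, $u'$ is unbounded, so $L(u')>R$ has positive probability. Thus $\max(L,R)$ increases strictly in conditional expectation at every state. This is impossible under an invariant law with finite second moment. ∎

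### B. Steady state mean square deviation

**Theorem 2.** Let $\rho<1$, and let $\gamma\ge0$ and $w_*$ be arbitrary.

(a) If the noise is Gaussian, then

$$\mathcal W(Q,Q_*)\le\eta\max\big(\sqrt{D_\infty},\sqrt{D_*}\big),\qquad \eta=\frac{5\sqrt\mu}{1-\rho}\le\frac{8}{(1-\rho)\sqrt n}.\tag{15}$$

In particular, if $\eta<1$,

$$(1-\eta)^2\,\theta\nu\le D_\infty\le(1-\eta)^{-2}\,\theta\nu.\tag{16}$$

(b) For any noise with finite sixth moment,

$$\mathcal W(Q,Q_*)\le\frac{K\sigma\sqrt\delta}{(1-\rho)^{3/2}},\qquad \bigg|\sqrt{\frac{D_\infty}{\theta\nu}}-1\bigg|\le\frac{K\sqrt2}{(1-\rho)^{3/2}\sqrt\nu},$$

where $K$ depends only on $E\varepsilon^6/\sigma^6$.

**Proof.** We have $|\sqrt{D_\infty}-\sqrt{D_*}|\le\mathcal W(Q,Q_*)$ and $2\theta\ge\delta\sigma^2$. Only the bounds on $\mathcal W$ therefore need proof. Steps 1–4 prove (a), and Step 5 proves (b).

*Step 1: the coupling.* Take the following independent objects: a state $m_1$ from an invariant law of Theorem 1, a vector $Y_0\sim P_\theta$, a Brownian motion $W$, and i.i.d. lengths $h_k$ as in Lemma 1. Put $T_k=\sum_{j<k}h_j$, and for $t\ge0$ define

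$$M_{k,t}=m_k-tC\xi_k+\sqrt\delta\,C^{1/2}A_k(W_{T_k+t}-W_{T_k}).\tag{17}$$

Set $m_{k+1}=M_{k,h_k}$. By Lemma 1, this is a stationary OLBI chain. Using the same $W$, solve

$$dY_t=-C\xi(Y_t)\,dt+\sqrt{\delta J_*}\,C^{1/2}dW_t.$$

The drift is globally Lipschitz and $\delta J_*=2\theta$, so this Langevin diffusion is stationary with law $P_\theta$.

For a quantity $X_{k,t}$, write

$$\langle X\rangle=\frac1{N\delta}\sum_{k=1}^NE\int_0^{h_k}X_{k,t}\,dt.$$

This is an expectation under a probability measure. Inside it, $m$, $M$ and $Y$ stand for $m_k$, $M_{k,t}$ and $Y_{T_k+t}$. The length $h_k$ is independent of $m_k$, and the diffusion is independent of all the lengths. Under this measure, $\xi(m)$ therefore has law $Q$ and $Y$ has law $P_\theta$. Define

$$d^2=\langle|\xi(m)-\xi(Y)|^2\rangle,\qquad b^2=2\langle B(M,m)\rangle.$$

Then $\mathcal W(Q,Q_*)\le d\le\sqrt{D_\infty}+\sqrt{D_*}$.

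*Step 2: the basic inequality.* By Itô's formula, the drift of $\|M-Y\|^2$ within a step is

$$-2(M-Y)^T(\xi(m)-\xi(Y))+\delta|A-\sqrt{J_*}I|_F^2,$$

where $|\cdot|_F$ is the Frobenius norm. The stochastic integral has mean zero given $h_k$ and the states at $T_k$. Expanding the definition of $B$ gives

$$(M-Y)^T(\xi(m)-\xi(Y))=B(M,Y)+B(Y,m)-B(M,m).$$

By (6), $2\langle B(Y,m)\rangle\ge d^2$ and $\langle|\xi(M)-\xi(m)|^2\rangle\le b^2$. If $d\ge b$, then (6) and the triangle inequality also give $2\langle B(M,Y)\rangle\ge(d-b)^2$.

Sum over the steps and discard the final squared distance. Since $(d-b)^2+d^2-b^2=2d(d-b)$, we obtain

$$2d(d-b)\le\delta\langle|A-\sqrt{J_*}I|_F^2\rangle+\frac{E\|m_1-Y_0\|^2}{N\delta}.\tag{18}$$

If $d<b$, (18) holds trivially.

*Step 3: the discretization error.* The density $g$ of $h_k$ is proportional to $t^{-1/2}e^{-t/(2\delta)}$. Since $t^{-1/2}$ decreases, $\Pr(h_k>t)\le2\delta g(t)$. For fixed $t$, the pair $(m_k,M_{k,t})$ is independent of $h_k$. Writing $\psi(t)=EB(M_{k,t},m_k)$ and using (8),

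$$b^2=\frac2\delta\int_0^\infty\psi(t)\Pr(h_k>t)\,dt\le4EB(m_{k+1},m_k)\le4\mu D_\infty.\tag{19}$$

*Step 4: the temperature error.* The eigenvalues of $A$ give

$$|A-\sqrt{J_*}I|_F^2=(n-1)\big(\sqrt{J(m)}-\sqrt{J_*}\big)^2+\big(\sqrt{J_*}-\sigma\big)^2.$$

The last term is at most $J_*-\sigma^2\le\lambda D_*$. As a function of $\xi$, the quantity $\sqrt J=|(\sigma,C^{1/2}\xi)|$ is $\sqrt\lambda$-Lipschitz. Using (14) and $\mu(n-1)\le2\rho$,

$$\delta(n-1)\Big\langle\big(\sqrt{J(m)}-\sqrt{J_*}\big)^2\Big\rangle\le2\rho\Big(d+\sqrt{\tfrac32\mu D_*}\Big)^2.\tag{20}$$

Put $q^2=\mu\max(D_\infty,D_*)$. Let $N\to\infty$ along a subsequence on which $d$ converges, and keep the name $d$ for the limit. Equations (18)–(20) give

$$2d(d-2q)\le2\rho\big(d+\sqrt{3/2}\,q\big)^2+q^2,$$

and hence

$$(1-\rho)d^2\le4.5\,dq+2q^2.\tag{21}$$

If $d>5q/(1-\rho)$, the left side exceeds $5dq\ge4.5\,dq+2.5\,q^2$, a contradiction. This proves (a).

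*Step 5: general noise.* In this step $K$ may change from line to line, and $q^2=\delta\sigma^2/(1-\rho)$. By Theorem 1 and Lemma 2, each of $\delta EJ(m_k)$, $\delta J_*$ and $\mu D_*$ is at most $q^2$.

Let $\hat v=v/|v|$, or a fixed unit vector if $v=0$. Split $y$ into $\zeta\hat v$, with $\zeta\sim N(0,1)$, and an independent orthogonal part. Set

$$e=\varepsilon-|v|\zeta,\qquad h=\delta e^2/J,\qquad A=\sqrt J(I-\hat v\hat v^T),\qquad r=(\delta e\zeta+h|v|)\hat v.$$

Given $(m,\varepsilon,\zeta)$, the vector $\delta ey$ is $N(-hv+r,\ \delta hA^2)$. We may therefore generate OLBI from i.i.d. pairs $(\varepsilon_k,\zeta_k)$ by using (17) and setting $m_{k+1}=M_{k,h_k}+C^{1/2}r_k$. Adjoin $m_1$, $Y_0$ and all these pairs to the filtration of $W$ at time zero. Then $T_k$ is a stopping time at which $h_k$, $A_k$ and $r_k$ are known. Direct calculation gives

$$E[h\mid m]=\delta,\qquad E[r\mid m]=0,\qquad E[h^3\mid m]\le K\delta^3,$$

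$$E[|r|^2\mid m]\le K\delta^2J,\qquad E[h|r|^2\mid m]\le K\delta^3J.$$

The vectors $Y_{T_k}$ are square integrable, because $ET_k<\infty$ and the drift of $\|Y-m_*\|^2$ is at most $2\theta n$.

Under $\langle\cdot\rangle$, the law of $\xi(m)$ is still $Q$. To identify the law of $Y$, note that $T=T_{N+1}$ has mean $N\delta$ and variance $O(N)$, since the $h_k-\delta$ are martingale differences. For $\chi\in L^4(P_\theta)$, the Hölder and Chebyshev inequalities give

$$\Big|E\int_0^T\chi(Y_t)dt-N\delta E\chi(Y_0)\Big|\le\big(E\chi(Y_0)^4\big)^{1/4}\int_0^\infty\Pr\big(|T-N\delta|\ge|t-N\delta|\big)^{3/4}dt=O(\sqrt N).$$

The law of $\xi(Y)$ under $\langle\cdot\rangle$ thus converges to $Q_*$ weakly and in second moment, hence in $\mathcal W$. Both $\mathcal W(Q,Q_*)\le d$ and (20) remain true up to $o(1)$.

Three estimates change. First, (6) and (17) give

$$b^2\le\langle|M-m|^2\rangle\le\delta^{-1}E\big[\tfrac13h^3\lambda J+\tfrac12h^2\delta J\operatorname{tr}C\big]\le Kq^2.$$

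Second, the exceptional eigenvalue of $A$ is now zero. It contributes $\delta J_*\le q^2$ to (18).

Third, the jump at the end of step $k$ adds $|r_k|^2+2r_k^TC^{-1/2}(M_{k,h_k}-Y_{T_{k+1}})$ to the squared distance. Expand $M-Y$ into its initial value, its Brownian part and its drift. The initial value contributes zero in expectation because $E[r_k\mid m_k,Y_{T_k}]=0$. The Brownian part contributes zero because $r_k$ is known at $T_k$. By Cauchy–Schwarz, the jumps add at most

$$\delta^{-1}E|r_k|^2+2\sqrt\lambda\,d\,\langle|r|^2\rangle^{1/2}\le K(q^2+dq)$$

to the right side of (18).

In the limit, $(1-\rho)d^2\le K(dq+q^2)$. Thus $d\le Kq/(1-\rho)$, which proves (b). ∎

**Corollary 1.** Let the input be white and the noise Gaussian. Suppose $n\to\infty$ with $\rho\le\rho_0<1$. Uniformly in $\gamma$, $w_*$ and $\sigma$,

$$D_\infty=F(\nu)\big(1+O(n^{-1/2})\big).\tag{22}$$

If also $1\le s\le n/2$ and $w_{\min}/(\sigma\sqrt\delta)\to\infty$, then

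$$\frac{D_\infty}{F(s)}\asymp1+\frac ns\min\Big(1,\frac{\sigma\sqrt\delta}{\gamma}\Big),$$

and $D_\infty/F(s)\to1$ if and only if $\gamma s/(n\sigma\sqrt\delta)\to\infty$.

**Proof.** By (12), $D_*=\delta\sigma^2\nu/(2-\mu\nu)$. Hence $1\le F(\nu)/D_*\le1+\mu/(1-\rho)$, and (16) gives (22).

We have $\theta\asymp\delta\sigma^2$, and (10) gives $1-p_i\le2\varphi(\alpha)/\alpha\to0$ uniformly on $S$. Thus $\nu=s(1+o(1))+(n-s)p_{\rm z}$. Finally,

$$\frac{F(\nu)}{F(s)}=\frac\nu s\Big(1+\frac{\mu(\nu-s)}{2-\mu(\nu+2)}\Big).$$

This is of order $\nu/s$, and it tends to one exactly when $\nu/s$ does. Now apply (11). ∎

### C. Large thresholds

The next theorem recovers $F(s)$ exactly, at fixed $n$ and $\delta$, for any noise of finite variance.

**Theorem 3.** Fix $n$, $\delta$, $C$, the noise law and $S\ne\emptyset$. Let $\gamma\to\infty$ and $w_{\min}\to\infty$.

(a) If $\rho<1$, then $D_\infty$ converges to the steady state MSD of LMS restricted to $S$. For white input this is $F(s)$.

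(b) Let the input be white and $m_1=0$, and assume only that $\mu(s+2)<2$. Let $N$ satisfy $\Psi(w_*)/N\to0$ and $N/\gamma^2\to0$. Then there are events $G$ with $\Pr(G)\to1$ such that

$$E\Big[1_G\,\frac1N\sum_{k\le N}|\xi_k|^2\Big]\to F(s).$$

By scaling, (a) includes the limit $\sigma\to0$ with $\gamma>0$ and $w_*$ fixed. It needs no incoherence condition on $C$. The window in (b) exists when $|w_*|=o(\gamma)$.

**Proof.** Both parts use the following observation. If all entries of $\xi_S$ and $\xi_S+\delta ex_S$ are smaller than $w_{\min}$ in magnitude, then $\xi_S'=\xi_S+\delta ex_S$, which is the LMS update.

(a) Work in stationarity. Off $S$ we have $u_i\xi_i=\xi_i^2+\gamma|\xi_i|$, so (7) gives

$$(1-\rho)D_\infty+\gamma\sum_{i\notin S}E|\xi_i|\le\tfrac12\delta n\sigma^2.$$

The laws of $\xi$ are therefore tight, and every weak limit $\xi^\circ$ vanishes off $S$ and has finite second moment. By the observation, its law is invariant for LMS on $S$. Theorem 1 with $\gamma=0$ identifies this law uniquely. For white input, (7) in dimension $s$ gives $E|\xi^\circ|^2=F(s)$.

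It remains to prove that $|\xi|^2$ is uniformly integrable. Take $R$ with $\Pr(|\xi^\circ|=R)=0$, and split (8) according to whether $|\xi|\le R$.

On $\{|\xi|\le R\}$, each coordinate term of $B(m',m)$ satisfies $B_i\le\frac12\delta^2e^2x_i^2$. It is dominated by the integrable variable $\frac12\delta^2(|\varepsilon|+R|x|)^2|x|^2$. For $i\notin S$, also $B_i\le\delta|ex_i|(|\xi_i|+|\xi_i'|)\to0$ in probability. Hence

$$\limsup E[B(m',m);|\xi|\le R]\le\tfrac12\delta^2E\big[(\varepsilon-x^T\xi^\circ)^2|x_S|^2\big]=\delta E[\xi^{\circ T}C\xi^\circ].$$

The equality is (8) for LMS on $S$. On $\{|\xi|>R\}$ we use

$$E[B(m',m)\mid m]\le\tfrac12\delta^2\big(J\operatorname{tr}C+2|C\xi|^2\big)\le\delta\rho J.$$

Substituting both bounds in (8) gives

$$(1-\rho)\limsup E[\xi^TC\xi;|\xi|>R]\le E[\sigma^2+\xi^{\circ T}C\xi^\circ;|\xi^\circ|>R].$$

The right side tends to zero as $R\to\infty$, as required.

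(b) Let hats denote OLBI run on $S$ alone with the same data; a similar reduction to the support is used in [9]. Put $\rho_s=\mu(s+2)/2$. The upper bound in (6) gives

$$E[V(\hat m')\mid\hat m]\le V(\hat m)-\mu(1-\rho_s)|\hat\xi|^2+\tfrac12\delta\mu\sigma^2s.$$

Since $V(0)=\Psi(w_*)$, summation gives $N^{-1}\sum_{k\le N}E|\hat\xi_k|^2\le F(s)+o(1)$.

Let $G$ be the event that the martingales $\delta\sum_{j\le k}\hat e_jx_{j,i}$, for $i\notin S$, stay in $[-\gamma,\gamma]$ up to time $N$. On $G$ the two algorithms produce the same weights. Doob's inequality gives $\Pr(G^c)=O(N/\gamma^2)$. This proves the upper bound.

The averaged laws of $\hat\xi_k$ are tight. By the observation and Theorem 1, they converge to the stationary LMS law on $S$. For the lower bound, replace $|\hat\xi_k|^2$ by $\min(|\hat\xi_k|^2,R)$, pass to the limit, and then let $R\to\infty$. ∎

### D. Structured sparsity

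Replace $|w|_1$ in $\Psi$ by any norm, such as a group norm or the nuclear norm. Replace the shrinkage by the proximal map $w(m)$ of $\gamma$ times that norm.

**Theorem 4.** Let $\rho<1$ and let the noise be Gaussian. Theorem 1(a) remains true, and the equation $\theta=\frac\delta2E_{P_\theta}J$ has a solution. For any solution, (15) and (16) hold with $\eta$ replaced by $6\sqrt\mu/(1-\rho)$ and with $\nu=E_{P_\theta}[\operatorname{div}w]$.

**Proof.** The vector $m-w(m)$ is the projection of $m$ onto the dual ball of radius $\gamma$. Thus $V$ in (5) is convex with 1-Lipschitz gradient $\xi$, and $u-\xi$ is bounded for $m_*\in\partial\Psi(w_*)$. The proof of Theorem 1(a) is unchanged.

Integration by parts gives $E_{P_\theta}[\xi\xi^T]=\theta E_{P_\theta}[\nabla^2V]\preceq\theta I$. This identifies $D_*=\theta\nu$, and it gives a solution $\theta$ by the intermediate value theorem.

Only the variance bound in Lemma 2 needs replacing. For a density proportional to $e^{-U}$, with $U$ smooth and $\nabla^2U\succ0$, the Brascamp–Lieb inequality [18] states that $\operatorname{Var}\chi\le E[\nabla\chi^T(\nabla^2U)^{-1}\nabla\chi]$. Let $V_\tau$ be a mollification of $V$ at scale $\tau$, plus $\tau|m|^2/2$. Taking $U=V_\tau/\theta$ and $\chi=\nabla V_\tau^TC\nabla V_\tau$ gives

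$$\operatorname{Var}\chi\le4\theta(1+\tau)\lambda^2E|\nabla V_\tau|^2.$$

As $\tau\to0$, dominated convergence gives $\operatorname{Var}J(Y)\le4\theta\lambda^2D_*$. The factor $\frac32$ in (14) becomes $2$, and (21) becomes $(1-\rho)d^2\le5dq+2.5q^2$. This implies $d\le6q/(1-\rho)$. ∎

## VI. Numerical Results

Table II evaluates the formulas; its entries are not simulation results. We take $n=1000$, $s=100$ and $\delta=8\times10^{-4}$, as in [3]. The input is white with $\lambda=1$, the noise is Gaussian with $\sigma=1$, and the non-zero taps have magnitude one. The prediction of [3] is $F(s)=0.0417$.

**Table II.** Effective number of taps and predicted MSD

| $\gamma$ | 0 | 0.1 | 0.5 | 2 | 10 |
|---|---|---|---|---|---|
| $\nu$ | 1000 | 289 | 144 | 111 | 102 |
| $F(\nu)$ | 0.668 | 0.131 | 0.0613 | 0.0467 | 0.0427 |

Here $\eta<0.24$. At $\gamma=0.1$, the threshold is more than four times $\sqrt\theta$, yet (16) guarantees $D_\infty>0.075$, well above $F(s)$. Under $P_\theta$, the variable $m_i$ of a zero tap has constant density on $[-\gamma,\gamma]$. Raising the threshold therefore reduces its activity only slowly.

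## VII. Conclusion

We determined the steady state of OLBI with an error bound that is uniform in the threshold and the target filter. For white inputs, OLBI has exactly the stability range of LMS and never has a larger steady state MSD. For long sparse filters with large non-zero taps, it matches LMS with known support precisely when $\gamma\gg(n/s)\sigma\sqrt\delta$.

Several questions remain open. The proofs require independent Gaussian input vectors and do not cover a tapped delay line. For colored inputs, $\rho<1$ is shown only to be sufficient. For white inputs with $\rho>1$, we have not determined how long the MSD stays small beyond the window of Theorem 3(b).
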